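# The Minimax Regret and Risk of Proper Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A proper learner for logistic regression must commit to a weight vector before it sees the example on which it is evaluated. In dimension $d$, with norm bound $B$ and $T$ examples, gradient descent has regret $O(B\sqrt T)$ and exp-concave methods have regret $O(de^B\log T)$. The lower bound of Hazan, Koren and Levy is $\Omega(\sqrt{BT})$ for $B\le T=O(e^B)$. We close the gap between these bounds. For all $d\ge2$, $B\ge1$ and $T\ge1$, we determine both the minimax regret and the minimax excess risk up to universal constants. After an initial linear phase, the regret passes through up to four regimes. It is first $d^{1/4}\sqrt{BT}$, and then $B\sqrt{T/\log(e+B\sqrt T/d)}$. Next, the coefficient of $\sqrt T$ falls from $\sqrt B$ to $1/\sqrt B$. Logarithmic growth begins at $T\asymp Bd^2e^{2B}$, with coefficient $de^B$. The upper bounds are information-theoretic, and the lower bounds use i.i.d. data on at most $2d-1$ points.

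## 1 Introduction

Fitting a linear predictor under the logistic loss is one of the basic tasks of machine learning. Given labeled examples with features in the unit ball of $\mathbb R^d$, the aim is to predict nearly as well as the best weight vector of norm at most $B$. Most methods in use, including maximum likelihood and gradient descent, are *proper*: their output is itself a weight vector.

Two classical analyses apply to such methods. The first treats the loss as convex and Lipschitz, and gives regret $O(B\sqrt T)$ (Zinkevich, 2003). The second uses its curvature, and gives regret $O(de^B\log T)$ (Hazan et al., 2007). McMahan and Streeter (2012) asked whether logarithmic regret is possible without the exponential factor. It is possible for improper learners (Kakade and Ng, 2005; Foster et al., 2018). For proper learners, Hazan et al. (2014) ruled it out with a lower bound of $\Omega(\sqrt{BT})$ in two dimensions, for $B\le T=O(e^B)$.

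This leaves the rate of proper learning undetermined. The lower bound differs from the gradient descent guarantee by a factor $\sqrt B$. It does not involve the dimension, and it does not locate the transition to logarithmic regret.

**Contributions.** We determine the rate, with no logarithmic gaps, in every dimension $d\ge2$.

1. We give explicit formulas for the minimax regret and the minimax excess risk (Section 3.1).
2. We prove the upper bound $B\sqrt{T/\log(e+B\sqrt T/d)}$. Thus the curvature of the loss helps as soon as $B\sqrt T\gg d$, long before $T$ is exponential in $B$ (Sections 3.2 and 3.3).
3. We identify a regime governed by the boundary of the ball. At $T\asymp Bd^2e^{2B}$, our bound improves on both classical bounds by a factor of order at least $B$ (Section 3.4).
4. We prove matching lower bounds in all regimes from one family of distributions (Section 3.5).

One term of the upper bound, $d^{1/4}\sqrt{BT}$, is a small-loss bound for general convex losses, of the kind studied by Sakaue (2026). We prove it but do not claim it as new.

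**Outline.** Section 2 defines the problem, Section 3 states the results, and Section 4 discusses their limits. Appendix A collects notation, Appendix B reviews related work, and Appendix C contains the proofs.

## 2 Background

**Notation.** Throughout, $d\ge2$ and $T\ge1$ are integers and $B\ge1$. Norms are Euclidean unless marked, and $\mathbb B=\{w\in\mathbb R^d:\|w\|\le B\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. Set
$$\ell(z)=\log(1+e^{-z}),\qquad \sigma(z)=\frac1{1+e^{-z}},\qquad H(z)=\min\{z^2,|z|\}.$$
Then $\ell'(z)=-\sigma(-z)$ and $\ell''(z)=\sigma(z)\sigma(-z)\ge e^{-|z|}/4$. We absorb the label $\pm1$ into the feature vector, so an example is a vector $x$ with $\|x\|\le1$.

**Definition 2.1 (Minimax regret).** In round $t$ the learner chooses $w_t\in\mathbb B$ as a function of $x_1,\dots,x_{t-1}$. The minimax regret is
$$V=\inf_{\text{learner}}\ \sup_{x_1,\dots,x_T}\Big\{\sum_{t=1}^T\ell(\langle w_t,x_t\rangle)-\min_{u\in\mathbb B}\sum_{t=1}^T\ell(\langle u,x_t\rangle)\Big\}.$$

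**Definition 2.2 (Minimax excess risk).** For a law $P$ on the unit ball, let $F_P(w)=\mathbb E_{x\sim P}\,\ell(\langle w,x\rangle)$. The minimax excess risk is
$$\mathcal E=\inf_{\hat w}\ \sup_P\Big\{\mathbb E F_P(\hat w)-\min_{u\in\mathbb B}F_P(u)\Big\},$$
where $\hat w\in\mathbb B$ is computed from $T$ independent samples. The model is not assumed to be well specified.

Playing $w_t=0$ shows that $V\le T$. Averaging the iterates of an online learner shows that
$$T\mathcal E\le V.\tag{1}$$

**Motivation for a finer analysis.** The curvature of $\ell$ is small relative to its slope only at large negative margins. Both classical analyses allow every round to be of this kind. However, a round with margin $-L$ costs at least $L$, so a competitive learner faces only $O(T/L)$ of them. Also, a margin near $-B$ forces the weight vector and the example to be nearly antiparallel. The minimax rate reflects both constraints.

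## 3 Minimax Rates for Proper Logistic Regression

### 3.1 Main Results

**Definition 3.1 (Rate function).** Let
$$K=de^B,\qquad S=\sqrt{T/B},\qquad \Lambda=\log\Big(e+\frac{B\sqrt T}{d}\Big).$$
When $T\le BK^2$, that is $S\le K$, let $s=\min\{B,\ 1+\log(K/S)\}$. Define
$$\Phi=\begin{cases}\min\Big\{T,\ \ d^{1/4}\sqrt{BT},\ \ s\sqrt{T/\Lambda}\Big\},& T\le BK^2,\\[6pt] K\log\dfrac{eT}{BK^2},& T>BK^2.\end{cases}$$

**Theorem 3.2 (Minimax regret and risk).** For all $d\ge2$, $B\ge1$ and $T\ge1$,
$$V\asymp\Phi,\qquad\qquad \mathcal E\asymp\begin{cases}\Phi/T,&T\le BK^2,\\ K/T,&T>BK^2.\end{cases}$$
The lower bounds also hold for randomized learners that may output any vector in $\mathbb R^d$.

**Interpretation.** Apart from the cap at $T$, the theorem describes four regimes.

| Range | Minimax regret |
|---|---|
| $\Lambda\le B/\sqrt d$ | $d^{1/4}\sqrt{BT}$ |
| $B/\sqrt d\le\Lambda\le B/2$ | $B\sqrt{T/\Lambda}$ |
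| $\Lambda\ge B/2$ and $T\le BK^2$ | $s\sqrt{T/B}$ |
| $T>BK^2$ | $K\log\big(eT/(BK^2)\big)$ |

For fixed $d$, the lower bound of Hazan et al. is sharp in its range. It is not sharp for growing $d$, and it does not persist up to the logarithmic regime. The standard risk bound $\min\{B/\sqrt T,\ K/T\}$ is not sharp either. At its crossover point $T\asymp K^2/B^2$, it exceeds the minimax risk by a factor of order $B^{3/2}/\log(eB)$.

### 3.2 Reduction to a Posterior Mean

Let $(x_1,\dots,x_T)$ have an arbitrary finitely supported law. Let $U\in\mathbb B$ be a minimizer of the total loss, chosen as a function of the sequence. Write $\mathbb E_t$ for expectation given $x_1,\dots,x_t$, and define
$$m_t=\mathbb E_tU,\qquad z_t=\langle m_{t-1},x_t\rangle,\qquad \Delta_t=\langle U-m_{t-1},x_t\rangle,$$
$$R_t=\ell(z_t)-\ell(z_t+\Delta_t),\qquad \mathcal R=\mathbb E\sum_{t=1}^TR_t.$$
Thus $\mathcal R$ is the expected regret of the learner that plays $m_{t-1}$ in round $t$.

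**Lemma 3.3 (Duality).** $V\le\sup\mathcal R$, where the supremum is over finitely supported laws.

Let $D(z,\Delta)=\ell(z+\Delta)-\ell(z)-\ell'(z)\Delta\ge0$ and $\gamma_t=\sigma(-z_t)$. Then
$$R_t=\gamma_t\Delta_t-D(z_t,\Delta_t),\qquad \mathbb E_t\Delta_t=\langle m_t-m_{t-1},x_t\rangle.\tag{2}$$
Regret therefore arises only when the posterior mean moves, and curvature offsets part of it.

**Lemma 3.4 (Curvature).**

(a) For all $z,\Delta\in\mathbb R$,
$$D(z,\Delta)\ge\frac{\ell''(z)\Delta^2}{2+|\Delta|}\ge\frac{\ell''(z)H(\Delta)}3.$$

(b) If $|z|\le B$ and $|z+\Delta|\le B$, then
$$D(z,\Delta)\ge\frac{\ell''(z)\Delta^2}{4(1+B+z)}.$$

### 3.3 A Multiscale Information Bound

The next lemma bounds the movement of the posterior mean by the information gained about $U$. Its offsets grow only linearly in $|\Delta_t|$, which matches the loss.

**Lemma 3.5 (Multiscale bound).** For every $\kappa\in(0,1]$ there are nonnegative random variables $I_t,I_t'$ such that:

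(i) $\mathbb E_t\Delta_t\le\kappa\,\mathbb E_t|\Delta_t|+I_t$, and $\sum_t\mathbb EI_t\lesssim B\sqrt d/\kappa$.

(ii) $\mathbb E_t\Delta_t\le\kappa\,\mathbb E_tH(\Delta_t)+I'_t$, and $\sum_t\mathbb EI'_t\lesssim(B\sqrt d+d\Lambda^2)/\kappa$.

**Interpretation.** Part (i) yields the rate $d^{1/4}\sqrt{BT}$. Part (ii) handles all rounds with margin above $-\Lambda/2$. Only $O(T/\Lambda)$ rounds remain, and they cost $O(B\sqrt{T/\Lambda})$.

### 3.4 Behavior Near the Boundary

Let $k_t=B+z_t\in[0,2B]$ be the distance of the margin from its worst possible value. A random set $\mathcal T$ of rounds is *adapted* if $x_1,\dots,x_t$ determine whether $t\in\mathcal T$.

**Lemma 3.6 (Boundary layer).** Let $0<k\le B$. Let $\mathcal T$ be adapted, with $k_t\le k$ on $\mathcal T$ and $\mathbb E|\mathcal T|\le N$. Then
$$\mathbb E\sum_{t\in\mathcal T}R_t\lesssim k(1+\sqrt N).$$

**Lemma 3.7 (Localized logarithmic bound).** Let $0<k\le2B$ and $0<\kappa\le1/(24B)$. Let $\mathcal T$ be adapted, with $k_t\le k$ on $\mathcal T$ and $\mathbb E|\mathcal T|\le N$. Then
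$$\mathbb E\sum_{t\in\mathcal T}\big(\mathbb E_t[\Delta_t-\kappa\Delta_t^2]\big)_+\lesssim\frac d\kappa\log\Big(e+\frac{\kappa k\sqrt N}{d}\Big).$$

These are analogues of the two classical bounds, with the radius $B$ replaced by the depth $k$. Together with Lemma 3.5, they give the upper bound.

**Proposition 3.8 (Upper bound).** $V\lesssim\Phi$.

### 3.5 Lower Bounds

The hard distributions have one frequent example that pins down the first coordinate of the weight vector. The other examples are misclassified by the optimum, and small differences in their frequencies determine the remaining coordinates.

**Proposition 3.9 (Risk lower bound).** If $T\le BK^2$, then $T\mathcal E\gtrsim\Phi$. If $T>BK^2$, then $T\mathcal E\gtrsim K$.

**Proposition 3.10 (Logarithmic lower bound).** If $T>BK^2$, then $V\gtrsim K\log\big(eT/(BK^2)\big)$.

## 4 Discussion

Theorem 3.2 quantifies the cost of insisting on a linear predictor. Improper learners attain regret $O(d\log(eBT))$. Proper learners suffer polynomial regret until $T\asymp Bd^2e^{2B}$, and afterwards pay an extra factor $e^B$ in the coefficient of $\log T$.

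The results have two limits. First, the upper bound uses a minimax theorem, so it does not provide an efficient algorithm. Second, we do not treat $d=1$. There Hazan et al. (2014) found a $T^{1/3}$ rate, and our argument does not determine its dependence on $B$. The multiclass problem is a natural next case.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $V,\ \mathcal E$ | Minimax regret and minimax excess risk |
| $K,S,\Lambda,s,\Phi$ | Scales and rate of Definition 3.1 |
| $U,\ m_t$ | Best vector in hindsight and its posterior mean |
| $z_t,\ k_t$ | Learner's margin and its depth $B+z_t$ |
| $\Delta_t$ | Comparator's margin minus learner's margin |
| $R_t,\ \mathcal R$ | One-round regret and expected total regret |
| $D,\ H$ | Bregman divergence of $\ell$, and $\min\{z^2,\lvert z\rvert\}$ |

## Appendix B: Related Work

**Proper and improper logistic regression.** The closest earlier work is Hazan et al. (2014). The idea of balancing one frequent example against rare, badly misclassified ones is theirs. We extend it to many directions and tune the margin of the rare examples. The risk bound $O(de^B/T)$ follows from Koren and Levy (2015) or from Gonen and Shalev-Shwartz (2018). Improper learning is studied by Kakade and Ng (2005), Foster et al. (2018), Shamir (2020), Jézéquel et al. (2020) and Di Gennaro et al. (2026). Their upper bounds do not apply to proper learners.

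**Small-loss bounds.** Sakaue (2026) gives minimax-optimal small-loss bounds for general online convex optimization. Lemma 3.5(i) and Step 1 of Appendix C.6 are of this type. To our recollection, the use of matrix entropies at many scales also goes back to Sakaue's work on online inverse optimization. The other three regimes of Theorem 3.2 depend on the curvature of the logistic loss.

**Techniques.** Minimax duality for regret is standard (Abernethy et al., 2009). Tracking information about the best action follows Russo and Van Roy (2016) and Bubeck et al. (2015). Entropies of kernel covariance operators are developed by Bach (2023). Lemma 3.4(a) follows from the self-concordance bound of Bach (2010), and part (b) refines a quadratic minorant of Jézéquel et al. (2020). The test function in Lemma 3.7 is a log-wealth, as in Cover (1991).

## Appendix C: Proofs

We use two elementary inequalities:
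$$e^{-v}-1+v\ge\frac{v^2}{2+v}\quad(v\ge0),\qquad\qquad \log(1+v)\ge v-v^2\quad(|v|\le\tfrac12).\tag{3}$$
The first is a rearrangement of $\tanh(v/2)\le v/2$.

### C.1 Proof of Lemma 3.3

Restrict the examples to a finite $\varepsilon$-net of the unit ball. A strategy is then a point in a finite product of copies of $\mathbb B$, which is compact and convex. The regret on each sequence is convex and continuous in the strategy.

By the minimax theorem, the value of this game is the maximum, over laws on sequences, of the least expected regret. Playing $m_{t-1}$ shows that this is at most $\sup\mathcal R$. Rounding arbitrary examples to the net changes the regret by at most $2BT\varepsilon$. Let $\varepsilon\to0$. ∎

### C.2 Proof of Lemma 3.4

Taylor's formula gives
$$D(z,\Delta)=\int_0^{|\Delta|}(|\Delta|-v)\,\ell''(z+v\operatorname{sgn}\Delta)\,dv.$$
Since $|\ell'''|\le\ell''$, we have $\ell''(z\pm v)\ge e^{-v}\ell''(z)$. Integrating and applying (3) proves (a).

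For (b), if $\Delta\le0$ then $|\Delta|\le B+z$. If $z\ge-B/2$ then $|\Delta|\le2B\le4(B+z)$. In both cases (a) suffices.

In the remaining case, $\Delta>0$ and $z<-B/2$, so $\Delta/2\le B<2|z|$. Hence $\ell''(z+v)\ge\ell''(z)$ for $0\le v\le\Delta/2$. This gives $D(z,\Delta)\ge\frac38\ell''(z)\Delta^2$. ∎

### C.3 Proof of Lemma 3.5

**Step 1: An information budget at each scale.** Let $\mathcal U$ be the finite support of $U$, and fix $\alpha>0$. The Gaussian kernel is strictly positive definite, so $\mathbb R^{\mathcal U}$ has a basis of unit vectors $\varphi_u$ with
$$\langle\varphi_u,\varphi_v\rangle=e^{-\|u-v\|^2/(2\alpha^2)}.$$
The matrices $\rho_t=\mathbb E_t[\varphi_U\varphi_U^\top]$ are positive semidefinite, have trace one, and form a martingale. Define
$$\operatorname{Ent}(\rho)=-\operatorname{tr}\rho\log\rho\ge0,\qquad J_t(\alpha)=\operatorname{tr}\rho_t(\log\rho_t-\log\rho_{t-1})\ge0.$$
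The range of $\rho_t$ lies in that of $\rho_{t-1}$, so $J_t(\alpha)$ is finite. The martingale property gives $\mathbb EJ_t(\alpha)=\mathbb E\operatorname{Ent}(\rho_{t-1})-\mathbb E\operatorname{Ent}(\rho_t)$.

For $y\in\mathbb R$, define the unit vector $c(y)$ in the sequence space $\ell^2(\mathbb N_0)$ by $c(y)_n=e^{-y^2/2}y^n/\sqrt{n!}$. Then $\langle c(y),c(y')\rangle=e^{-(y-y')^2/2}$. Hence $\varphi_u\mapsto\bigotimes_{j=1}^dc(u_j/\alpha)$ extends to an isometry.

In this representation, the diagonal of $\rho_0$ is the law of a vector whose coordinates, given $U$, are independent Poisson variables with means $U_j^2/\alpha^2$. By concavity of $-v\log v$, $\operatorname{Ent}(\rho_0)$ is at most the Shannon entropy of this diagonal. A variable on $\mathbb N_0$ with mean $y$ has entropy at most
$$g(y)=\log(1+y)+y\log(1+1/y),$$
and $g$ is concave and increasing. By subadditivity of entropy,
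$$\sum_t\mathbb EJ_t(\alpha)\le d\,g\Big(\frac{B^2}{d\alpha^2}\Big).\tag{4}$$
Each of the two terms of $g(v^{-2})$ integrates to $\pi$ over $v>0$. So the right side of (4) integrates to $2\pi B\sqrt d$ over $\alpha>0$.

**Step 2: A one-round inequality.** Fix $x_1,\dots,x_t$. Let $\mu_t$ and $\mu_{t-1}$ be the laws of $U$ given the first $t$ and $t-1$ examples, and put $\Delta(u)=\langle u-m_{t-1},x_t\rangle$. For a symmetric operator $A$ on $\ell^2(\mathbb N_0)$, let $f_A(y)=\langle c(y),Ac(y)\rangle$. We claim that if $\|A\|\le1$ and $0<\varepsilon\le\frac12$, then
$$\int f_A(\Delta(u)/\alpha)\,(\mu_t-\mu_{t-1})(du)\le\varepsilon\,\mathbb E_tf_{A^2}(\Delta_t/\alpha)+\frac{J_t(\alpha)}\varepsilon.\tag{5}$$

Since $I-x_tx_t^\top\succeq0$, there are unit vectors $\chi_u$ with
$$\langle\chi_u,\chi_v\rangle=\exp\Big(-\frac{(u-v)^\top(I-x_tx_t^\top)(u-v)}{2\alpha^2}\Big).$$
Then $W\varphi_u=c(\Delta(u)/\alpha)\otimes\chi_u$ defines an isometry. Put $\hat A=W^*(A\otimes I)W$. It satisfies $\|\hat A\|\le1$ and $\hat A^2\preceq W^*(A^2\otimes I)W$. The left side of (5) equals $\operatorname{tr}(\rho_t-\rho_{t-1})\hat A$.

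We use two standard trace inequalities for symmetric $X,Y$ (Carlen, 2010). The Gibbs principle states that $\operatorname{tr}\rho Y+\operatorname{Ent}(\rho)\le\log\operatorname{tr}e^Y$ when $\rho\succeq0$ has trace one. The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}e^Xe^Y$. Together they give
$$\operatorname{tr}\rho_tX\le J_t(\alpha)+\log\operatorname{tr}\rho_{t-1}e^X.$$
For singular $\rho_{t-1}$, this follows by adding a vanishing multiple of $I$. Take $X=\log(I+\varepsilon\hat A)$ and apply (3):
$$\varepsilon\operatorname{tr}\rho_t\hat A-\varepsilon^2\operatorname{tr}\rho_t\hat A^2\le J_t(\alpha)+\varepsilon\operatorname{tr}\rho_{t-1}\hat A.$$
This proves (5).

The left side of (5) is also at most $4\sqrt{J_t(\alpha)}$. If $J_t(\alpha)\le\frac14$, optimize $\varepsilon$ using $f_{A^2}\le1$. Otherwise use $|f_A|\le1$.

**Step 3: Writing the margin as an integral over scales.** Let $A_n$ exchange the basis vectors $n$ and $n+1$ of $\ell^2(\mathbb N_0)$ and annihilate the others. Let $\bar A=A_0/2+A_1/\sqrt2$, which has norm $\sqrt3/2$. Then
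$$f_{\bar A}(y)=(y+y^3)e^{-y^2},\qquad f_{A_2}(y)=\frac{y^5e^{-y^2}}{\sqrt3},\qquad q(y):=f_{A_2^2}(y)=\Big(\frac{y^4}2+\frac{y^6}6\Big)e^{-y^2}.$$
We have $\int_0^y2v^3e^{-v^2}dv=1-(1+y^2)e^{-y^2}$. Substituting $v=|\Delta|/\alpha$ gives, for every $a\ge0$,
$$\Delta=a f_{\bar A}(\Delta/a)+2\sqrt3\int_a^\infty f_{A_2}(\Delta/\alpha)\,d\alpha.\tag{6}$$
Here and below, terms with a prefactor $a$ are zero when $a=0$. The same substitution gives
$$\int_0^\infty q(\Delta/\alpha)\,d\alpha=\frac{3\sqrt\pi}{16}|\Delta|\le\frac{|\Delta|}3,\qquad \int_0^\infty\alpha\, q(\Delta/\alpha)\,d\alpha=\frac{\Delta^2}3.\tag{7}$$

Integrate (6) against $\mu_t-\mu_{t-1}$, noting that $\int\Delta(u)\,\mu_{t-1}(du)=0$. By Step 2, for any measurable choice of $\varepsilon(\alpha)\in(0,\frac12]$,
$$\mathbb E_t\Delta_t\le4a\sqrt{J_t(a)}+2\sqrt3\int_a^\infty\Big[\varepsilon(\alpha)\,\mathbb E_tq(\Delta_t/\alpha)+\frac{J_t(\alpha)}{\varepsilon(\alpha)}\Big]d\alpha.\tag{8}$$

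**Step 4: Choosing the parameters.** For (i), take $a=0$ and $\varepsilon(\alpha)=\kappa/2$. By (7), the $q$-term in (8) is at most $\kappa\mathbb E_t|\Delta_t|$. Let $I_t$ be the remaining term. By (4), $\sum_t\mathbb EI_t\le8\sqrt3\,\pi B\sqrt d/\kappa$.

For (ii), put $M=e^\Lambda=e+B\sqrt T/d$. Take $a=B/(M\sqrt d)$ and $\varepsilon(\alpha)=\frac\kappa2\min\{\alpha,1\}$. By (7), the $q$-term is at most $\kappa\mathbb E_tH(\Delta_t)$. Let $I'_t$ be the rest. By (4) and Cauchy–Schwarz,
$$\sum_t\mathbb EI'_t\lesssim a\sqrt{Td\,g(M^2)}+\frac1\kappa\Big(B\sqrt d+d\int_{1/M}^\infty g(v^{-2})\frac{dv}v\Big).$$
Here $a\sqrt{Td}\le d$ and $g(M^2)\lesssim\Lambda$. The last integral is at most $\Lambda g(M^2)+2\pi\lesssim\Lambda^2$. ∎

### C.4 Proof of Lemma 3.6

Since $\|m_{t-1}\|\ge-z_t=B-k_t$, every round satisfies
$$B^2-\|m_{t-1}\|^2\le2Bk_t,\qquad \Big\|x_t+\frac{m_{t-1}}B\Big\|^2\le2+\frac{2z_t}B=\frac{2k_t}B.\tag{9}$$

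Let $\psi(m)=\exp\big((\|m\|^2-B^2)/(Bk)\big)$, which takes values in $(0,1]$ on $\mathbb B$. In round $t$, write
$$\delta=m_t-m_{t-1},\qquad b=\frac{\|\delta\|^2}{Bk},\qquad y=\frac{2\langle m_{t-1},\delta\rangle}{Bk}+b,\qquad \phi=e^y-1-y.$$
Then
$$G_t:=\psi(m_t)-\psi(m_{t-1})-\langle\nabla\psi(m_{t-1}),\delta\rangle=\psi(m_{t-1})(\phi+b)\ge0.$$
Because $m_t$ is a martingale, $\sum_t\mathbb EG_t\le1$.

For $t\in\mathcal T$, (9) gives $\psi(m_{t-1})\ge e^{-2}$, so $\phi+b\le e^2G_t$. By (3), $-y\le\phi+\sqrt{2\phi}$. Using (9) again,
$$\langle x_t,\delta\rangle=\Big\langle x_t+\frac{m_{t-1}}B,\delta\Big\rangle+\frac k2(b-y)\le k\sqrt{2b}+\frac k2\big(b+\phi+\sqrt{2\phi}\big)\lesssim k\big(G_t+\sqrt{G_t}\big).$$
By (2), $\mathbb E_tR_t\le\langle x_t,\delta\rangle_+$. Sum over $\mathcal T$ and apply Cauchy–Schwarz. ∎

### C.5 Proof of Lemma 3.7

**Step 1: Epochs.** Call a time $\tau\ge0$ *eligible* if $B^2-\|m_\tau\|^2\le2Bk$. The first epoch starts at the first eligible time. An epoch starting at $\tau$ is the interval $[\tau,\tau')$, where $\tau'$ is the first later time with $\|m_{\tau'}-m_\tau\|>2\sqrt{Bk}$. If there is no such time, $\tau'=\infty$. The next epoch starts at the first eligible time that is at least $\tau'$.

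At an eligible time, $\mathbb E_\tau\|U-m_\tau\|^2\le2Bk$. By Doob's maximal inequality, each epoch ends with conditional probability at most $\frac12$. So the expected number of epochs is at most $2$. By (9), $t-1$ lies in an epoch whenever $t\in\mathcal T$.

**Step 2: A local norm.** Condition on the history up to the start $\tau$ of an epoch, and define
$$\|v\|_\tau^2=\frac{\|v\|^2}{Bk}+\frac{\langle m_\tau,v\rangle^2}{(Bk)^2}.$$
The variable $\langle m_\tau,U-m_\tau\rangle$ has mean zero and is at most $2Bk$. Its mean absolute value is therefore at most $4Bk$. Hence $\mathbb E_\tau\|U-m_\tau\|_\tau\le\sqrt2+4\le6$.

If $t\in\mathcal T$ and $t-1$ lies in this epoch, then (9) gives $\|x_t+m_\tau/B\|\le(2+\sqrt2)\sqrt{k/B}$. So for all $v$,
$$|\langle x_t,v\rangle|\le\Big\|x_t+\frac{m_\tau}B\Big\|\,\|v\|+\frac{|\langle m_\tau,v\rangle|}B\le5k\|v\|_\tau.\tag{10}$$

**Step 3: The information budget.** Fix $\delta\in(0,1]$. Let $\xi$ be uniform on $\{\|v\|_\tau\le\delta\}$ and conditionally independent of the examples. For $t\ge\tau$, let $\nu_t$ be the law of $U+\xi$ given $x_1,\dots,x_t$.

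Let $\nu$ have density proportional to $e^{-d\|y-m_\tau\|_\tau}$. Its normalizing constant is $d!/d^d\le1$ times the volume of the unit ball of $\|\cdot\|_\tau$. The law $\nu_T$ is uniform on a ball of radius $\delta$ around $U$. By the chain rule for mutual information,
$$\sum_{t>\tau}\mathbb E_\tau\mathrm{KL}(\nu_t\|\nu_{t-1})=\mathbb E_\tau\mathrm{KL}(\nu_T\|\nu_\tau)\le\mathbb E_\tau\mathrm{KL}(\nu_T\|\nu)\le d\Big(7+\log\frac1\delta\Big).$$

**Step 4: One round.** Take $t$ as in (10) and fix $x_1,\dots,x_t$. The function $Z(y)=\langle y-m_{t-1},x_t\rangle$ has mean zero under $\nu_{t-1}$. On the support of $\nu_{t-1}$ it satisfies $|Z|\le2B+5k\le12B$, so $|\kappa Z|\le\frac12$. By (3) and the Donsker–Varadhan inequality,
$$\int(\kappa Z-\kappa^2Z^2)\,d\nu_t\le\int\log(1+\kappa Z)\,d\nu_t\le\mathrm{KL}(\nu_t\|\nu_{t-1}).$$
Under $\nu_t$, $Z$ is distributed as $\Delta_t+\langle\xi,x_t\rangle$. The second summand is independent and centered. By (10), its variance is at most $25k^2\delta^2/(d+2)$. Thus
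$$\big(\mathbb E_t[\Delta_t-\kappa\Delta_t^2]\big)_+\le\frac{\mathrm{KL}(\nu_t\|\nu_{t-1})}\kappa+\frac{25\kappa k^2\delta^2}d.$$
Summing over rounds and epochs bounds the expectation in the lemma by
$$\frac{2d}\kappa\Big(7+\log\frac1\delta\Big)+\frac{25\kappa k^2\delta^2N}d.$$
Choose $\delta=\min\{1,d/(\kappa k\sqrt N)\}$. ∎

### C.6 Proof of Proposition 3.8

Fix a finitely supported law and let $T'=T+\max\{\mathcal R,0\}$. The total loss of $U$ is at most that of $0$, hence at most $T$. So $\mathbb E\sum_t\ell(z_t)\le T'$. Since $\ell(z)\ge\max\{-z,0\}$,
$$\mathbb E\,\#\{t:z_t\le-L\}\le T'/L\qquad(L>0).\tag{11}$$

To prove $V\lesssim A$ for a target value $A$, we may assume $A\le T$, because $V\le T$. It then suffices to show
$$\mathcal R\lesssim A\sqrt{T'/T}.\tag{12}$$
Indeed, solving (12) for $\mathcal R$ gives $\mathcal R\lesssim A+A^2/T\le2A$, and Lemma 3.3 applies.

**Step 1: The target $A=d^{1/4}\sqrt{BT}$.** By (2), $\gamma_t|\Delta_t|\le|R_t|+D(z_t,\Delta_t)$. Since $\kappa,\gamma_t\le1$, Lemma 3.5(i) gives
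$$\mathbb E_tR_t\le\kappa\,\mathbb E_t|R_t|+I_t.$$
Losses are nonnegative, so $\mathbb E\sum_t|R_t|\le2T'$. Take $\kappa=(B\sqrt d/T')^{1/2}$, which is at most $1$ because $A\le T$. This proves (12).

**Step 2: The target $A=B\sqrt{T/\Lambda}$.** By (2), $\mathbb E_tR_t\le\|m_t-m_{t-1}\|$. Also $\sum_t\mathbb E\|m_t-m_{t-1}\|^2\le B^2$. So an adapted set of expected size $N$ contributes at most $B\sqrt N$ to $\mathcal R$.

In particular $\mathcal R\le B\sqrt T$, which settles the case $B\sqrt T\le d$. Step 1 settles the case $B/\sqrt d\ge\Lambda$. Assume neither holds, and put $L=\Lambda/2$.

By (11), the rounds with $z_t<-L$ contribute at most $B\sqrt{2T'/\Lambda}$. On the other rounds, Lemma 3.4(a) gives $R_t\le\gamma_t(\Delta_t-\kappa H(\Delta_t))$ with $\kappa=e^{-L}/6$. By Lemma 3.5(ii), they contribute at most a constant times
$$e^{\Lambda/2}(B\sqrt d+d\Lambda^2)\lesssim de^{\Lambda/2}\Lambda^2\lesssim\frac{de^\Lambda}{\sqrt\Lambda}\lesssim B\sqrt{T/\Lambda}.$$
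This proves (12).

Steps 1 and 2 prove the proposition when $T\le BK^2$ and $s\ge B/4$.

**Step 3: Splitting the rounds by depth.** By Lemma 3.4(b),
$$R_t\le\gamma_t\Big(\Delta_t-\frac{\sigma(z_t)}{4(1+k_t)}\Delta_t^2\Big).\tag{13}$$
For integers $1\le k\le B/2+1$, let $\mathcal T_k=\{t:k-1\le k_t<k,\ k_t\le B/2\}$. On this set, the coefficient of $\Delta_t^2$ in (13) is at least $\kappa=e^{k-B}/(48k)$. This $\kappa$ is at most $1/(24B)$, because $e^{1-B/2}\le2/B$. By (11), $\mathbb E|\mathcal T_k|\le2T'/B$. Lemma 3.7 shows that any adapted subset of $\mathcal T_k$ contributes at most a constant times
$$Kke^{-k}\log\big(e+e^kS/K\big)\sqrt{T'/T}.\tag{14}$$

On the rounds with $k_t>B/2$, the coefficient is at least $\kappa=e^{-B/2}/(24B)$. Apply Lemma 3.7 with $k=2B$ and $N=T$. Since $\sqrt T/d=\sqrt B\,e^BS/K$, these rounds contribute at most a constant times
$$dBe^{B/2}\log\big(e+\sqrt T/d\big)\lesssim KB^2e^{-B/2}\log(e+S/K)\lesssim Ke^{-B/4}\log(e+S/K).\tag{15}$$

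**Step 4: The remaining cases.** If $T>BK^2$, summing (14) over $k$ and adding (15) gives
$$\mathcal R\lesssim K\log(e+S/K)\sqrt{T'/T}.$$
This is (12) with $A=\Phi$.

Finally, suppose $T\le BK^2$ and $s<B/4$. Then $S=Ke^{1-s}\ge1$. By Lemma 3.6 and (11), the rounds with $k_t\le s$ contribute $O(sS\sqrt{T'/T})$. The other rounds with $k_t\le B/2$ lie in classes $k>s$, and
$$\sum_{k>s}Kke^{-k}\log\big(e+e^kS/K\big)\lesssim S\sum_{k>s}k\,e^{s-k}(k-s+2)\lesssim sS.$$
The term (15) is $O(S)$. So (12) holds with $A=sS$. Since $T\le BK^2$ implies $\Lambda\lesssim B$, we have $sS\lesssim s\sqrt{T/\Lambda}$. Together with Step 1 and $V\le T$, this completes the proof. ∎

### C.7 Proof of Proposition 3.9

**Step 1: The distributions.** Fix an integer $1\le p\le d-1$, orthonormal vectors $e_0,\dots,e_p$, and $L\in[\frac12,B)$. Let $\beta_0=\sqrt{L/B}$ and $\beta_1=\sqrt{1-L/B}$. The examples are
$$x_0=\frac{\beta_0}{2L}e_0,\qquad x_{j,\pm}=-\beta_0e_0\pm\beta_1e_j\quad(1\le j\le p).$$
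All have norm at most $1$. For $\theta\in[-L,L]^p$ with $\|\theta\|\le B-L$, give them the weights
$$q_0=\frac{2L}{\sigma(-1/2)},\qquad q_{j,\pm}=\frac{1+e^{-L\pm\theta_j}}{2p}.$$
The total weight $Z$ lies in $[5L,10L]$. Let $P_\theta=q/Z$, and define
$$w_\theta=\frac L{\beta_0}e_0+\sum_j\frac{\theta_j}{\beta_1}e_j.$$
Then $\|w_\theta\|^2\le LB+(B-L)B=B^2$.

The margins of $w_\theta$ are $\frac12$ on $x_0$ and $-L\pm\theta_j$ on $x_{j,\pm}$. Hence
$$-Z\,\nabla F_{P_\theta}(w_\theta)=2Lx_0+\frac1{2p}\sum_{j,\pm}x_{j,\pm}=0.$$
So $w_\theta$ minimizes the risk over all of $\mathbb R^d$, and the excess risk of any $w\in\mathbb R^d$ is
$$\sum_xP_\theta(x)\,D\big(\langle w_\theta,x\rangle,\langle w-w_\theta,x\rangle\big).\tag{16}$$

Below, $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$. The total variation distance between $P^{\otimes T}$ and $Q^{\otimes T}$ is at most $\sqrt T\,h(P,Q)$.

**Step 2: Assouad's argument.** Let $r=(B-L)/\sqrt p$, and suppose $r\le L$. Put $b=e^{r-L}\min\{r,1\}$. We claim that
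$$Tb^2\le pL\quad\Longrightarrow\quad\mathcal E\gtrsim\frac{br}L.\tag{17}$$

Take $\theta=r\omega$ with $\omega\in\{\pm1\}^p$. For $w\in\mathbb R^d$, let $y_0=\beta_0\langle w,e_0\rangle-L$ and $y_j=\beta_1\langle w,e_j\rangle$. We first show that (16) is at least a constant times
$$\frac{br}{pL}\,\#\{j\ge1:\omega_jy_j\le0\}.\tag{18}$$

Suppose $|y_0|\le r/2$ and $\omega_jy_j\le0$. The example $x_{j,\omega_j}$ has margin $r-L$ under $w_\theta$, and
$$\langle w-w_\theta,x_{j,\omega_j}\rangle=-y_0+\omega_jy_j-r\le-r/2.$$
By Lemma 3.4(a), its term in (16) is $\gtrsim e^{r-L}H(r)/(pL)=br/(pL)$.

Suppose instead $|y_0|>r/2$. Then the term of $x_0$ is $\gtrsim H(y_0/(2L))\gtrsim r^2/L^2$. This is $\gtrsim br/L$, because $b\le2r/L$. That inequality is clear when $r\ge L/2$, and otherwise it follows from $Le^{-L/2}\le1$. This proves (18).

Flipping $\omega_j$ exchanges $q_{j,+}$ and $q_{j,-}$. These weights are at least $1/(2p)$ and differ by at most $b/p$. So the two laws satisfy $h^2\le b^2/(pZ)\le b^2/(5pL)$. If $Tb^2\le pL$, their $T$-fold products are within total variation $\frac12$. For uniformly random $\omega$, any estimator then has $\omega_jy_j\le0$ with probability at least $\frac14$. Now (18) gives (17).

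**Step 3: Choosing the parameters.** Let $d_*=\lceil B^2+B\sqrt T\rceil$. For every $d\ge d_*$, we have $T\le BK^2$ and $\Phi\asymp\min\{T,B\sqrt T\}$. The construction may leave coordinates unused, so we may assume $d\le d_*$. Take $p=d-1\ge d/2$.

The condition $r\le L$ holds for all $L\in[L_1,B)$, where $L_1=\max\{\frac12,B/(1+\sqrt p)\}$.

*Case 1: $Tb^2\le pL$ holds at $L=L_1$.* If $L_1=B/(1+\sqrt p)$, then $r=L$ and $b\ge\frac12$, so (17) gives $T\mathcal E\gtrsim T$. Otherwise $L=\frac12$ and $b\asymp r\asymp B/\sqrt p$, so
$$T\mathcal E\gtrsim TB^2/p\gtrsim\min\{T,B\sqrt T\}.$$
Both values claimed in the proposition are at most $\min\{T,B\sqrt T\}$, so this case is done.

*Case 2: it fails at $L_1$.* Since $b\to0$ as $L\to B$, some $L\in(L_1,B)$ satisfies $Tb^2=pL$. Put $u=B-L$. Then (17) gives
$$T\mathcal E\gtrsim u\sqrt{T/L}.\tag{19}$$
From $b\le re^{r-L}$ we get
$$e^{L-r}\le\frac{u\sqrt{T/L}}p.\tag{20}$$
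In particular, $L\lesssim\max\{B/\sqrt d,\Lambda\}$.

If $u<B/2$, then $L>B/2$ and $L-r\ge B-2u$, so (20) yields $K/S\le3ue^{2u}$. Thus either $u\ge B/2$ or $K/S\le3ue^{2u}$. Each alternative implies
$$u\gtrsim s\quad\text{when }S\le K,\qquad\qquad u\gtrsim K/S\quad\text{when }S>K.$$
We conclude from (19) as follows.

- If $S>K$, then $T\mathcal E\gtrsim uS\gtrsim K$.
- If $S\le K$ and $\Lambda\ge B/\sqrt d$, then $T\mathcal E\gtrsim s\sqrt{T/\Lambda}$.
- If $S\le K$ and $\Lambda<B/\sqrt d$, then $\log(S/d)\le\Lambda<B/\sqrt2$, so $s\gtrsim B$. Since $L\lesssim B/\sqrt d$, we get $T\mathcal E\gtrsim d^{1/4}\sqrt{BT}$. ∎

### C.8 Proof of Proposition 3.10

Use the distributions of Appendix C.7 with $p=d-1$, $L=B-\frac12$ and $r=1/(2\sqrt p)$. Draw
$$\theta_j=r\sum_{i\ge1}2^{-i}\omega_{j,i}$$
with independent uniform signs $\omega_{j,i}$. Then draw the examples i.i.d. from $P_\theta$. The expected regret is at least the sum over $t$ of the expected excess risk (16) of $w_t$.

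Let $\theta'$ be obtained from $\theta$ by flipping $\omega_{j,i}$, so that $|\theta_j-\theta_j'|=\delta_i:=2^{1-i}r$. Let $a_j(w,\theta)$ be the term of $x_{j,+}$ in (16). The margin of any $w$ on this example is at distance at least $\delta_i/2$ from one of the two optimal margins. By Lemma 3.4(a),
$$a_j(w,\theta)+a_j(w,\theta')\gtrsim\frac{e^{-B}\delta_i^2}{pB}.\tag{21}$$

The weight vectors $q,q'$ differ in two entries, each by at most $e^{1-B}\delta_i/(2p)$. Since $Z\ge5B/2$,
$$h^2(P_\theta,P_{\theta'})\le\frac{4\|\sqrt q-\sqrt{q'}\|_2^2}Z\le\frac{3e^{-2B}\delta_i^2}{pB}.$$

For $t\ge BK^2$, take the least $i$ with $\delta_i^2\le pBe^{2B}/(12t)$. Since $\delta_1^2=1/(4p)$, we have $i\ge2$, and hence $\delta_i^2\ge pBe^{2B}/(48t)$. The laws of the first $t-1$ examples under $\theta$ and $\theta'$ are within total variation $\frac12$. So (21) gives $\mathbb E\,a_j(w_t,\theta)\gtrsim e^B/t$.

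Summing over $j$ and $t$ gives
$$V\gtrsim K\sum_{BK^2\le t\le T}\frac1t.$$
Also $V\gtrsim K$, by (1) and Proposition 3.9. Averaging the two bounds proves the claim. ∎

### C.9 Proof of Theorem 3.2

For $T\le BK^2$, Propositions 3.8 and 3.9 together with (1) give
$$\Phi\lesssim T\mathcal E\le V\lesssim\Phi.$$

For $T>BK^2$, Propositions 3.8 and 3.10 give $V\asymp\Phi$, and Proposition 3.9 gives $\mathcal E\gtrsim K/T$.

The remaining bound $\mathcal E\lesssim K/T$ is known. Gonen and Shalev-Shwartz (2018) consider linear prediction over a compact convex subset of $\mathbb R^d$, with a scalar loss that is $G$-Lipschitz and $\lambda$-strongly convex on the range of the predictions. They show that empirical risk minimization has expected excess risk $O(G^2d/(\lambda T))$. Here $G=1$ and $\lambda\ge e^{-B}/4$.

The proofs in Appendices C.7 and C.8 allow randomized outputs anywhere in $\mathbb R^d$, which gives the last assertion of the theorem. ∎
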